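# EXACT SAMPLING LIMITS FOR BACKSTEPPING BOUNDARY CONTROL OF TWO CLASSES OF 1-D PARABOLIC PDES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can an irregular sampling schedule destabilize a backstepping controller with Zero-Order-Hold before periodic sampling does? We prove that it cannot, for two classes of reaction-diffusion equations. In the first class the reaction coefficient is any non-negative constant and each end is Dirichlet or Neumann, with at least one Dirichlet end. In the second class the separated boundary conditions are arbitrary, and the reaction term removed by the design has a large mean $\bar\alpha$ and satisfies bounds proportional to $\bar\alpha$. In both classes, uniform exponential stability holds for all schedules with gaps at most $T$ if and only if $T$ lies below the first root of an explicit scalar equation. The norm is $L^2$ for Dirichlet actuation and $H^1$ otherwise. As $\bar\alpha\to\infty$, the root is asymptotic to $3.26\ldots p/\bar\alpha^2$, where $p$ is the diffusivity.

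## 1. Introduction

Much is known about sufficient conditions for sampled-data stability of parabolic Partial Differential Equations (PDEs). Periodic sampling of general infinite-dimensional systems is treated in [8], and boundary controllers for a given constant period are built in [7]. Matrix inequalities for variable sampling appear in [3,6]. Karafyllis and Krstic [5] proved that the reduced model design and, for Dirichlet actuation, the backstepping design tolerate Zero-Order-Hold (ZOH) under every schedule with sufficiently small gaps. Their small-gain argument was extended in [9] to output feedback with Robin actuation, under a restriction that eliminates a trace term. Necessary and sufficient conditions, stated as the existence of a Lyapunov functional, were recently given in [2]. Their quadratic versions are only sufficient when the gaps vary.

These results do not say which schedule is the first to destroy stability. Even a planar linear system can be stable for every constant period $h\le T$ and unstable for an irregular schedule with gaps at most $T$ (see [4]). We show in Section 5 that this happens for the reduced model design.

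The present work shows that backstepping behaves differently. The worst schedule is the periodic one, and the exact limit solves a scalar equation, in the following cases:

- constant non-negative reaction coefficients of any size, with Dirichlet or Neumann ends that are not both Neumann (Theorem 3.1);
- $C^1$ reaction coefficients and arbitrary separated boundary conditions, when the reaction term removed by the design is large and comparable to its mean in the sense of (3.3) (Theorem 3.2).

The second case covers every fixed $C^1$ plant once the damping of the target system is large enough. To our knowledge, the literature contains no exact limit of this kind for backstepping.

The method starts from a classical observation: if a family of matrices is symmetric for one inner product, then stability of each member implies stability of products. Systems with interlacing poles and zeros have such an inner product (see [12]). For backstepping with a large reaction term, interlacing fails and the natural inner product has arbitrarily many negative directions. We construct a fundamental decomposition, in the sense of [1], whose positive part contains the critical periodic oscillation. This gives one quadratic Lyapunov functional that works all the way up to the limit.

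Section 2 describes the closed loop and the critical period. Section 3 states and discusses the main results, which are proved in Section 4. Section 5 contains an example and Section 6 concludes. Two auxiliary results are proved in the Appendix.

**Notation.**

* $x[t]$ is the profile $z\mapsto x(t,z)$. Square roots are principal.
* A *schedule* is an increasing sequence $0=\tau_0<\tau_1<\cdots$ tending to $+\infty$. Its *gaps* are the numbers $\tau_{j+1}-\tau_j$.
* $\sum_{k\text{ odd}}$ runs over $k=1,3,5,\ldots$.
* $C$ denotes positive constants that may change from line to line, and $A\asymp B$ means $C^{-1}A\le B\le CA$.

## 2. The Sampled-Data Loop and Its Critical Period

Consider the system

$$x_t=p\,x_{zz}-q(z)x,\qquad z\in(0,1),\tag{2.1}$$

$$b_1x(t,0)+b_2x_z(t,0)=0,\qquad \mathcal Bx[t]:=a_1x(t,1)+a_2x_z(t,1)=u(t),\tag{2.2}$$

where $p>0$, $q\in C^1([0,1])$, $|a_1|+|a_2|>0$ and $|b_1|+|b_2|>0$. The state space $H$ is $L^2(0,1)$ if $a_2=0$. If $a_2\ne0$, it is $H^1(0,1)$, with the condition $x(0)=0$ when $b_2=0$. For piecewise constant inputs we use the solutions provided by Corollary 2.2 of [5]. Their eigenfunction expansions show that they are continuous in $H$ when $x[0]\in H$.

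Let $c\ge0$. By Theorem 2 of [10], as used in Section 3.II of [5], there are $C^2$ kernels $K,L$ and mutually inverse transformations

$$y(z)=x(z)-\int_0^zK(z,s)x(s)ds,\qquad x(z)=y(z)+\int_0^zL(z,s)y(s)ds,\tag{2.3}$$

which convert (2.1) to $y_t=py_{zz}-cy$ and preserve the boundary condition at $z=0$. At $z=1$ we have $\mathcal By=\mathcal Bx-\mathcal Kx$, where

$$\mathcal Kx=a_2K(1,1)x(1)+\int_0^1\big(a_1K(1,s)+a_2K_z(1,s)\big)x(s)ds.\tag{2.4}$$

The right side of (2.4) is unchanged if $(K,x)$ is replaced by $(L,y)$. The backstepping controller with ZOH is

$$u(t)=\mathcal Kx[\tau_j],\qquad t\in[\tau_j,\tau_{j+1}).\tag{2.5}$$

Let $\mu_1<\mu_2<\cdots$ and $\psi_n$ be the eigenvalues and orthonormal eigenfunctions of $-p\,d^2/dz^2+c$ with the homogeneous conditions (2.2). **We assume throughout that $\mu_1>0$**, which means that the continuous-time design is stabilizing.

**Definition 2.1:** *A number $T>0$ is admissible if there exist $M,\sigma>0$ such that, for every schedule with gaps at most $T$ and every $x[0]\in H$, the solution of (2.1), (2.2), (2.5) satisfies*

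$$\|x[t]\|_H\le M\exp(-\sigma t)\|x[0]\|_H,\qquad t\ge0.\tag{2.6}$$

We pass to the modes of the target system. Set

$$g_n=\frac{p\,(a_2\psi_n(1)-a_1\psi_n'(1))}{a_1^2+a_2^2}\ne0,\qquad \zeta_n=g_n^{-1}\int_0^1y\,\psi_n\,dz .$$

For large $n$ the $\psi_n$ are sinusoids. Hence $\mu_n\asymp n^2$, while $|g_n|\asymp n$ if $a_2=0$ and $|g_n|\asymp1$ otherwise. In both cases $\|x\|_H^2\asymp\sum\mu_n\zeta_n^2$.

Expanding $y$ in the $(L,y)$ form of (2.4) defines real numbers $e_n$ with

$$\mathcal Kx=-f(\zeta),\qquad f(\zeta):=\sum_{n\ge1}e_n\zeta_n .$$

The sequence $e_n$ is bounded. For $a_2=0$ this uses $\int_0^1L(1,s)\psi_n(s)ds=O(1/n)$, which follows by integration by parts. Equation (4.18) of [5], applied to the target system, gives

$$\dot\zeta_n=-\mu_n\zeta_n+v,\qquad v=u+f(\zeta),\tag{2.7}$$

and (2.5) becomes $u(t)=-f(\zeta(\tau_j))$.

Let $\varphi(\cdot,s)$ and $\psi(\cdot,s)$ solve $p\varphi''=(s+q)\varphi$ and $p\psi''=(s+c)\psi$, both with Cauchy data $(b_2,-b_1)$ at $z=0$. Transformation (2.3) preserves these data, so it maps $e^{st}\varphi$ to $e^{st}\psi$. Inserting this solution in (2.7), we obtain

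$$S(s):=1-\sum_{n\ge1}\frac{e_n}{s+\mu_n}=\frac{\mathcal B\varphi(\cdot,s)}{\mathcal B\psi(\cdot,s)}.\tag{2.8}$$

Thus all zeros of $S$ are real, and $S(i\omega)=1+O(|\omega|^{-1/2})$ as $|\omega|\to\infty$. Define

$$\Theta(h)=-\frac4\pi\sum_{k\text{ odd}}\frac1k\operatorname{Im}\frac1{S(ik\pi/h)},\qquad T^*=\inf\{h>0:\Theta(h)=1\},\tag{2.9}$$

with $\inf\emptyset=+\infty$. The function $\Theta$ is continuous and $\Theta(0^+)=0$, so $T^*>0$. Sums of this type come from Tsypkin's theory of relay oscillations [11].

**Proposition 2.2:** *For $h>0$ define*

$$\vartheta_n(h)=-\frac4\pi\sum_{k\text{ odd}}\frac1k\operatorname{Im}\frac{1}{(\mu_n+ik\pi/h)\,S(ik\pi/h)}.\tag{2.10}$$

*For the input $u=(-1)^j$ on $[jh,(j+1)h)$, system (2.1), (2.2) has a solution in $H$ with $x[t+h]=-x[t]$ and $\zeta(0)=-\vartheta(h)$. Moreover, $f(\vartheta(h))=\Theta(h)$. If $h=T^*<\infty$, this solution satisfies (2.5) with $\tau_j=jT^*$. Consequently, no $T\ge T^*$ is admissible.*

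## 3. Exact Sampling Limits

### 3.I. Constant Reaction Coefficient

The first result places no restriction on the number of unstable modes.

**Theorem 3.1:** *Let $q(z)\equiv-Q$, where $Q\ge0$, $c\ge0$ and $Q+c>0$. Suppose that each condition in (2.2) is of Dirichlet or Neumann type and that at least one is of Dirichlet type. Then $T$ is admissible if and only if $T<T^*$. If $Q+c\ge3\pi^2p$, then*

$$\frac{2.8\,p}{(Q+c)^2}<T^*<\frac{3.8\,p}{(Q+c)^2}.\tag{3.1}$$

### 3.II. Variable Reaction Coefficient and General Boundary Conditions

Set $\alpha(z)=c-q(z)$ and $\bar\alpha=\int_0^1\alpha(z)dz$. The function

$$\Theta_\infty(\tau)=\frac4\pi\sum_{k\text{ odd}}\frac1k\exp\left(\sqrt{\frac{\tau}{2\pi k}}\right)\sin\left(\sqrt{\frac{\tau}{2\pi k}}\right)\tag{3.2}$$

is increasing on $(0,2]$. With $w=\sqrt{\tau/2\pi}$, termwise expansion gives

$$\tfrac\pi4\Theta_\infty=1.68876\,w+1.23370\,w^2+0.36811\,w^3-0.03424\,w^5-0.01127\,w^6-\cdots.$$

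This crosses $\pi/4$ between $w=0.360$ and $w=0.361$. Hence $\Theta_\infty=1$ at a point $\tau^*\in(0.814,0.819)$. Numerically, $4\tau^*\approx3.261$.

**Theorem 3.2:** *Fix $p$, the constants in (2.2), and $R\ge1$. There exist $\alpha_0,C_0>0$ with the following property. If $\bar\alpha\ge\alpha_0$ and*

$$c\le R\bar\alpha,\qquad \bar\alpha/R\le\alpha(z)\le R\bar\alpha,\qquad|\alpha'(z)|\le R\bar\alpha\quad\text{for all }z\in[0,1],\tag{3.3}$$

*then $T$ is admissible if and only if $T<T^*$, and*

$$\left|\bar\alpha^2T^*/p-4\tau^*\right|\le C_0/\bar\alpha.\tag{3.4}$$

*In particular, these conclusions hold for every fixed plant (2.1), (2.2) and all sufficiently large $c$.*

### 3.III. Discussion of the Main Results

Under either theorem, stability for all schedules with gaps at most $T$ is equivalent to stability for each constant period $h\le T$. No lower bound on the gaps is needed. Stability is lost through an oscillation that changes sign at every sample.

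The leading term in (3.4) depends neither on the boundary conditions nor on the shape of $q$. For Neumann and Robin actuation, the trace term in (2.4) is sampled along with the integral term. This trace is the reason why these cases are left out of the backstepping result of [5].

If all $e_n\ge0$, the proof is short (Corollary 4.3). For constant coefficients and Dirichlet ends, this is the case when $Q+c\le3\pi^2p$. For larger $Q+c$ the number of negative $e_n$ grows linearly, and the main work concerns these modes.

It is remarked in [5] that a general Lyapunov proof of emulation may not exist. For the two classes above, the functional (4.7) gives such a proof without any conservatism in $T$.

## 4. Proofs of Main Results

For sequences $\xi,\chi$ define $(\Lambda\xi)_n=\mu_n\xi_n$, the bilinear form $[\xi,\chi]=\sum e_n\xi_n\chi_n$, and

$$\|\xi\|_0^2=\sum|e_n||\xi_n|^2,\qquad\|\xi\|_1^2=\sum|e_n|\mu_n|\xi_n|^2,\qquad\|\xi\|_*=\sum|e_n||\xi_n|.$$

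Let $X$ be the Hilbert space of real sequences with $\|\xi\|_1<\infty$, where coordinates with $e_n=0$ are ignored. Since $\sum|e_n|/\mu_n<\infty$, we have $|f(\xi)|\le\|\xi\|_*\le C\|\xi\|_1$.

Set $\xi^0=\xi$ and, for real $\omega\neq0$,

$$\eta_\omega(\xi)=\frac1{S(i\omega)}\sum_n\frac{e_n\xi_n}{\mu_n+i\omega},\qquad \xi_n^\omega=\frac{\mu_n\xi_n-i\omega\,\eta_\omega(\xi)}{\mu_n+i\omega},\qquad\beta(\omega)=\frac1{|S(i\omega)|^2}\sum_n\frac{|e_n|}{\mu_n^2+\omega^2}.\tag{4.1}$$

Then

$$|\eta_\omega(\xi)|\le\sqrt{\beta(\omega)}\,\|\xi\|_0,\qquad|\omega\,\eta_\omega(\xi)|\le\|\xi\|_*/|S(i\omega)|.\tag{4.2}$$

For $h>0$ let $\omega_k=2\pi k/h$ and define

$$\Phi_h(\xi,\chi)=\frac2h\sum_{k\in\mathbb Z}[\xi^{\omega_k},\chi^{-\omega_k}],\qquad\Psi_h(\xi)=\frac2h\sum_{k\in\mathbb Z}\|\xi^{\omega_k}\|_0^2.\tag{4.3}$$

Since $\xi^{-\omega}$ is the conjugate of $\xi^\omega$, the form $\Phi_h$ is real and symmetric, and $\Phi_h(\xi,\chi)^2\le\Psi_h(\xi)\Psi_h(\chi)$. We write $\Phi_h(\xi)=\Phi_h(\xi,\xi)$. The following lemma is proved in the Appendix.

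**Lemma 4.1:** *For every $T>0$ we have $\Psi_h(\xi)\asymp\|\xi\|_1^2+h^{-1}\|\xi\|_0^2$, uniformly in $h\in(0,T]$ and $\xi\in X$. Moreover, let $\zeta$ correspond to a solution in $H$ on $[0,h]$ with constant input $u$. Set $\delta=\zeta(h)-\zeta(0)$ and $\Xi=\zeta(h)+\zeta(0)$. Then*

$$[\Lambda\Xi,\chi]=(2u+f(\Xi))f(\chi)-\Phi_h(\delta,\chi),\qquad\chi\in X.\tag{4.4}$$

Applying (4.4) to the solution in Proposition 2.2 yields

$$\Phi_h(\vartheta(h),\chi)=f(\chi)\quad\text{for all }\chi\in X,\qquad\Phi_h(\vartheta(h))=\Theta(h).\tag{4.5}$$

The next lemma turns (4.4) into a stability test.

**Lemma 4.2:** *Let $X=X_+\oplus X_-$, where $X_\pm$ are closed subspaces that are orthogonal for the form $[\Lambda\cdot,\cdot]$. Suppose that there exist $\kappa>0$ and $\rho\in[0,1)$ such that, for all $h\in(0,T]$:*

*(i) $\pm[\Lambda\xi,\xi]\ge\kappa\|\xi\|_1^2$ on $X_\pm$;*

*(ii) $\pm\Phi_h(\xi)\ge\kappa\Psi_h(\xi)$ on $X_\pm$;*

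*(iii) $f(\xi)^2\le\rho\,\Phi_h(\xi)$ on $X_+$.*

*Then $T$ is admissible.*

**Proof:** Translate a sampling interval to $[0,h]$. Since $u=-f(\zeta(0))$, equation (4.4) reads

$$[\Lambda\Xi,\chi]=f(\delta)f(\chi)-\Phi_h(\delta,\chi).\tag{4.6}$$

For $\xi=\xi_++\xi_-$ with $\xi_\pm\in X_\pm$, define

$$V(\xi)=[\Lambda\xi_+,\xi_+]-[\Lambda\xi_-,\xi_-].\tag{4.7}$$

By (i), $V(\xi)\asymp\|\xi\|_1^2$. Orthogonality gives $V(\zeta(h))-V(\zeta(0))=[\Lambda\Xi,\delta_+-\delta_-]$. The right side of (4.6) is symmetric in $(\delta,\chi)$, so the mixed terms cancel when $\chi=\delta_+-\delta_-$. Therefore

$$V(\zeta(h))-V(\zeta(0))=f(\delta_+)^2-\Phi_h(\delta_+)-f(\delta_-)^2+\Phi_h(\delta_-)\le-\tfrac12\kappa(1-\rho)\Psi_h(\delta).$$

Next, take $\chi_n=\operatorname{sgn}(e_n)\Xi_n$ in (4.6). Lemma 4.1 gives $\|\Xi\|_1^2\le Ch^{-1}\Psi_h(\delta)$, and also $\|\delta\|_1^2\le C\Psi_h(\delta)$. Since $2\zeta(0)=\Xi-\delta$, we get $hV(\zeta(0))\le C\Psi_h(\delta)$. Hence there is $\sigma\in(0,\mu_1)$, independent of the schedule, such that

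$$V(\zeta(\tau_j))\le\exp(-2\sigma\tau_j)V(\zeta(0))\quad\text{for all }j.$$

On $[\tau_j,\tau_{j+1})$, equations (2.7) give

$$v(t)=\sum_ne_n\big(e^{-\mu_n(t-\tau_j)}-1\big)\zeta_n(\tau_j)+\int_{\tau_j}^t\Big(\sum_ne_ne^{-\mu_n(t-s)}\Big)v(s)ds.$$

The kernel of this Volterra equation is integrable and the interval has length at most $T$. Thus $|v(t)|\le C\|\zeta(\tau_j)\|_1\le Ce^{-\sigma t}\|x[0]\|_H$. For every $n$, including those with $e_n=0$, it follows that

$$|\zeta_n(t)|\le e^{-\sigma t}\left(|\zeta_n(0)|+\frac{C\|x[0]\|_H}{\mu_n-\sigma}\right).$$

Squaring, multiplying by $\mu_n$ and summing gives (2.6). ◁

**Corollary 4.3:** *If $e_n\ge0$ for all $n$, then every $T<T^*$ is admissible.*

**Proof:** Take $X_-=\{0\}$. Here $\Phi_h=\Psi_h$. By (4.5) and the Cauchy-Schwarz inequality, $f(\xi)^2\le\Theta(h)\Phi_h(\xi)$. Finally, $\sup_{(0,T]}\Theta<1$. ◁

The central lemma allows any number of negative $e_n$.

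**Lemma 4.4:** *Suppose that the following hold for some $\nu>0$ and some integer $N\ge1$.*

**(A1)** *$e_n\ge0$ for $n>N$, $\mu_N\le\nu/4$, and $\sum_{n\le N}|e_n|\le\nu/30$.*

**(A2)** *For $\omega\ge\pi$ we have $1/S(i\nu\omega)=\exp G(\omega)$, where $G$ is $C^1$ and*

$$\big|\sqrt{i\omega}\,G(\omega)-1\big|\le\tfrac1{20},\qquad\big|2\omega\sqrt{i\omega}\,G'(\omega)+1\big|\le\tfrac19.$$

*Then $0.7<\nu T^*<0.95$, and every $T<T^*$ is admissible.*

**Proof:** Using $\nu t$ as the time variable divides $\mu_n$ and $e_n$ by $\nu$ and replaces $S(s)$ by $S(\nu s)$. We may therefore assume $\nu=1$.

*Step 1: Frequency estimates.* Let $\omega\ge\pi$ and $r=\omega^{-1/2}\le0.5642$. Write

$$\gamma=-\operatorname{Im}G,\qquad-\omega G'=P_1-iP_2,\qquad e^G=A-iB.$$

Assumption (A2) gives

$$\operatorname{Re}G,\ \gamma\in[0.657r,\,0.758r],\qquad P_1,P_2\in[0.297r,\,0.41r],\qquad|\omega G'|\le0.314.\tag{4.8}$$

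It follows that

$$\gamma\le0.428,\qquad|e^G|\le1.54,\qquad0<B\le1.17r,\qquad A\ge(1+0.657r)(1-0.288r^2)\ge1.\tag{4.9}$$

Since $B=e^{\operatorname{Re}G}\sin\gamma$, comparison of (2.9) with (3.2) shows that

$$\Theta_\infty(0.863h)\le\Theta(h)\le\Theta_\infty(1.15h),\qquad0<h\le1.\tag{4.10}$$

Hence $0.7<T^*<0.95$.

Moreover, $-\omega B'=P_1B+P_2A\ge0.297r$ and $\sum_{k\text{ odd}}k^{-3/2}>1.688$. Differentiating (2.9) termwise, we obtain $h\Theta'(h)\ge0.36\sqrt h$. Therefore

$$1-\Theta(h)\ge0.72\big(\sqrt{T^*}-\sqrt h\big),\qquad0<h\le T^*.\tag{4.11}$$

By (2.8), $\sum e_n/(\mu_n^2+\omega^2)=\omega^{-1}\operatorname{Im}S(i\omega)$. With (A1) this gives

$$\beta(\omega)\le\frac B\omega+\frac{1.54^2}{15\,\omega^2}\le1.26\,\omega^{-3/2}.$$

Since $\sum_{k\ge1}k^{-3/2}<2.613$, we have for $h\le1$

$$\sum_{k\ne0}\beta(\omega_k)\le0.42,\qquad\sum_{k\ne0}\omega_k^{-2}\le\tfrac1{12}.\tag{4.12}$$

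*Step 2: The critical oscillation.* Formula (2.10) can be written as

$$\frac{\vartheta_n(h)}h=\frac4{\pi^2}\sum_{k\text{ odd}}\frac{J_n(k\pi/h)}{k^2},\qquad J_n(\omega)=-\operatorname{Im}\frac{\omega e^G}{\mu_n+i\omega}=\frac{\omega(A\omega+B\mu_n)}{\mu_n^2+\omega^2}.$$

The weights $4/(\pi k)^2$ sum to $1/2$. By (4.8) and (4.9),

$$\frac{\omega^2}{\mu_n^2+\omega^2}\le J_n\le1.54,\qquad|\omega J_n'|\le1.54\left(0.314+\tfrac12\right)\le1.26.$$

Set $\vartheta^*=\vartheta(T^*)$, $\omega_*=\pi/T^*$ and $w_n=\omega_*^2/(\mu_n^2+\omega_*^2)$. For all $n$ and all $h\le T^*$ we conclude that

$$\tfrac12T^*w_n\le\vartheta_n^*\le0.77\,T^*,\qquad\Big|\vartheta_n(h)-\frac h{T^*}\vartheta_n^*\Big|\le0.63\,h\ln\frac{T^*}h.\tag{4.13}$$

Evaluating at $\omega=\omega_*$, we find

$$I:=\sum_ne_nw_n=\omega\operatorname{Im}S(i\omega)\ge\frac{\sin(0.657r)}{1.54\,r^2}\ge0.73.$$

Regarded as functions of $\omega$, the weights satisfy $\omega w_n'=2w_n(1-w_n)$. Differentiating the formula for $I$ and using $\gamma\cot\gamma\ge0.93$, we get

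$$\sum_ne_nw_n^2=\tfrac12I\,(1+P_2\cot\gamma-P_1)\ge0.56\,I.$$

Let $W_l=\sum_{n>N}e_nw_n^l$ for $l=1,2$. By (A1), $W_1\le I+1/30$ and $W_2\ge0.56I-1/30$. Thus

$$W_2\ge0.375,\qquad W_1\le2.04\,W_2.\tag{4.14}$$

*Step 3: The decomposition.* Let $\Pi$ be the projection onto the coordinates with $e_n<0$, all of which have $n\le N$. Let $d=\Pi\vartheta^*$. Define the sequence $m$ by

$$m_n=0\quad(n\le N),\qquad m_n=\frac{w_n}{\sum_{l>N}e_lw_l\vartheta_l^*}\quad(n>N).$$

Then $[m,\vartheta^*]=1$. By (4.13), the denominator is at least $T^*W_2/2$, and $\|d\|_0\le0.77\,T^*/\sqrt{30}$. Hence (4.14) gives

$$\|d\|_0\|m\|_0\le\tfrac12,\qquad30^{-1/2}+\|d\|_0\|m\|_*\le0.76.\tag{4.15}$$

Define $D\xi=\Pi\xi-[m,\xi]d$ and

$$X_+=\ker D,\qquad X_-=\big\{\chi-[\Lambda d,\chi]\Lambda^{-1}m:\ \chi=\Pi\chi\big\}.\tag{4.16}$$

Substitution shows that these subspaces are orthogonal for $[\Lambda\cdot,\cdot]$. The purpose of the construction is that $\vartheta^*\in X_+$.

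The sequence $d$ is supported on $n\le N$, and $m$ is supported on $n>N$. By (4.15), every $\xi\in X_+$ therefore satisfies $\|\Pi\xi\|_1\le\frac12\|\xi-\Pi\xi\|_1$. For the same reason, every $\xi\in X_-$ satisfies, with $\chi=\Pi\xi$,

$$\|\Lambda^l(\xi-\chi)\|_0\le\tfrac12\|\Lambda^l\chi\|_0\quad\big(l=0,\tfrac12,1\big),\qquad\|\xi\|_*\le0.76\|\chi\|_0.\tag{4.17}$$

These inequalities prove (i) of Lemma 4.2, and in particular $X_+\cap X_-=\{0\}$. Since $\operatorname{codim}X_+=\operatorname{rank}\Pi=\dim X_-$, we have $X=X_+\oplus X_-$.

*Step 4: Condition (ii).* Let $h\le1$ and $\xi\in X_-$. By (4.1) and (4.2),

$$\|\xi^\omega\|_0\le|\omega|^{-1}\|\Lambda\xi\|_0+\sqrt{\beta(\omega)}\,\|\xi\|_*.$$

By (4.17) and (A1), $\|\Lambda\xi\|_0\le0.28\|\chi\|_0$. Thus (4.12) gives $\sum_{k\ne0}\|\xi^{\omega_k}\|_0^2\le0.36\|\chi\|_0^2$. Adding the term $k=0$ of (4.3), we obtain

$$\tfrac h2\Phi_h(\xi)\le\left(\tfrac14-1+0.36\right)\|\chi\|_0^2=-0.39\|\chi\|_0^2.$$

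Lemma 4.1 and (4.17) give $\Psi_h(\xi)\le Ch^{-1}\|\chi\|_0^2$, so (ii) holds on $X_-$.

Now let $\xi\in X$ be arbitrary. By (A1), (4.1) and (4.2),

$$\|\Pi\xi^\omega\|_0\le\left(\frac1{4|\omega|}+\sqrt{\frac{\beta(\omega)}{30}}\right)\|\xi\|_0.$$

Hence $\sum_{k\ne0}\|\Pi\xi^{\omega_k}\|_0^2\le0.04\|\xi\|_0^2$, by (4.12). Consequently,

$$\tfrac h2\Phi_h(\xi)\ge0.96\|\xi-\Pi\xi\|_0^2-1.04\|\Pi\xi\|_0^2,\qquad\Psi_h(\xi)\le\Phi_h(\xi)+\frac{4.16}h\|\xi\|_0^2.\tag{4.18}$$

By (4.15), $\|\Pi\xi\|_0\le\frac12\|\xi-\Pi\xi\|_0+\|D\xi\|_0$. Using $(a/2+b)^2\le\frac78a^2+\frac75b^2$, we get

$$\tfrac h2\Phi_h(\xi)\ge0.05\|\xi-\Pi\xi\|_0^2-1.5\|D\xi\|_0^2.\tag{4.19}$$

On $X_+$ this gives $\Phi_h(\xi)\ge0.08\,h^{-1}\|\xi\|_0^2$. Together with the second inequality in (4.18), it proves (ii) on $X_+$.

*Step 5: Condition (iii).* Let $h\le T<T^*$. By (4.15), $\|D\xi\|_0\le0.76\sup_n|\xi_n|$. Since $D\vartheta^*=0$, estimate (4.13) gives

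$$\|D\vartheta(h)\|_0\le0.48\,h\ln(T^*/h).$$

Let $\xi\in X_+$. Using (4.5), and applying (4.19) to $\xi-\vartheta(h)$, we obtain

$$2f(\xi)-\Phi_h(\xi)=\Theta(h)-\Phi_h(\xi-\vartheta(h))\le\Theta(h)+0.7\,h\ln^2(T^*/h).$$

Put $t=\sqrt{h/T^*}$. The inequality $t\ln^2t\le(1-t)^2$ and the bound $T^*<1$ give

$$h\ln^2(T^*/h)=4T^*t^2\ln^2t\le T^*(1-t)\le\sqrt{T^*}-\sqrt h.$$

By (4.11), it follows that

$$2f(\xi)-\Phi_h(\xi)\le\rho:=1-0.02\big(\sqrt{T^*}-\sqrt T\big)<1.$$

Maximizing over real multiples of $\xi$ gives (iii). Lemma 4.2 now applies. ◁

By Proposition 2.2, it remains to show that every $T<T^*$ is admissible and to estimate $T^*$. In both proofs below we first rescale time so that $p=1$.

**Proof of Theorem 3.1:** Here $\alpha=Q+c$ is constant. If both ends are Dirichlet, set $\Delta(s)=\sinh\sqrt s/\sqrt s$, $k_n=n\pi$ and $l=1$. Otherwise, set $\Delta(s)=\cosh\sqrt s$, $k_n=(n-\frac12)\pi$ and $l=0$. By (2.8),

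$$S(s)=\frac{\Delta(s-Q)}{\Delta(s+c)},\qquad\mu_n=k_n^2+c.$$

Computing residues, we find

$$e_n=2k_n(k_n/\kappa_n)^l\sin(\kappa_n-k_n),\qquad\kappa_n=\sqrt{k_n^2+\alpha}.\tag{4.20}$$

Thus $|e_n|\le2k_n$. Also $e_n\ge0$ whenever $\kappa_n\le k_n+\pi$, that is, whenever $k_n+\pi/2\ge\alpha/(2\pi)$. If $k_1+\pi/2>\alpha/(2\pi)$, Corollary 4.3 applies.

In the remaining case, which includes all $\alpha\ge3\pi^2$, we have $\alpha\ge(2+l)\pi^2$. Let $\nu=\alpha^2/4$, and let $N$ be the largest index with $k_N+\pi/2\le\alpha/(2\pi)$. Then

$$\mu_N\le k_N^2+\alpha\le\Big(\frac\alpha{2\pi}+\frac\pi2\Big)^2\le\frac{9\nu}{4\pi^2}<\frac\nu4,\qquad\sum_{n\le N}|e_n|\le\frac{(k_N+\pi/2)^2}\pi\le\frac\nu{\pi^3}<\frac\nu{30}.$$

This is (A1).

For (A2), take $G(\omega)=\int_{-Q}^c(\Delta'/\Delta)(i\nu\omega+t)\,dt$. Then $G(\omega)$ is the average, over $\tau\in[-Q/\nu,c/\nu]$, of

$$\frac{1+E}{\sqrt Z}-\frac{2l}{\alpha Z},\qquad Z=i\omega+\tau,$$

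where $1+E$ equals $\coth(\alpha\sqrt Z/2)$ if $l=1$ and $\tanh(\alpha\sqrt Z/2)$ if $l=0$.

The interval of averaging contains $0$ and has length $4/\alpha$, so the average of $|\tau|$ is at most $2/\alpha$. For $\omega\ge\pi$ we have $|Z|\ge\omega$ and $\operatorname{Re}\sqrt Z\ge0.68\sqrt\omega$. The contribution of $E$ to either expression in (A2) is therefore at most $3(1+\alpha\sqrt\omega)\exp(-0.68\alpha\sqrt\omega)<10^{-6}$. Comparing $Z^{-1/2}$ and $Z^{-3/2}$ with their values at $\tau=0$, we obtain

$$\big|\sqrt{i\omega}\,G-1\big|\le\frac2\alpha\Big(\frac1{2\omega}+\frac l{\sqrt\omega}\Big)+10^{-6}<0.049,$$

$$\big|2\omega\sqrt{i\omega}\,G'+1\big|\le\frac2\alpha\Big(\frac3{2\omega}+\frac{2l}{\sqrt\omega}\Big)+10^{-6}<0.109.$$

Lemma 4.4 now gives admissibility and (3.1). ◁

**Proof of Theorem 3.2:** We verify (A1) and (A2) with $\nu=\bar\alpha^2/4$. All estimates are uniform over (3.3) as $\bar\alpha\to\infty$.

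*Verification of (A2).* For $t\in[0,1]$, let $\Gamma_t(z,z';s)$ be the Green's function of $-d^2/dz^2+c-t\alpha(z)+s$ with the homogeneous conditions (2.2). Let $\Delta_t(s)$ be the characteristic function of this operator, normalized as in (2.8), so that $S=\Delta_1/\Delta_0$. Variation of constants gives $\partial_t\Delta_t/\Delta_t=-\int_0^1\alpha(z)\Gamma_t(z,z;s)dz$. Hence

$$\frac1{S(s)}=\exp\left(\int_0^1\!\!\int_0^1\alpha(z)\Gamma_t(z,z;s)\,dz\,dt\right).\tag{4.21}$$

Let $|s|\ge\nu$ and $|\arg s|\le3\pi/4$. The explicit Green's function of $-d^2/dz^2+s$ has the form

$$\frac1{2\sqrt s}\left(e^{-\sqrt s|z-z'|}+O\big(e^{-(z+z')\operatorname{Re}\sqrt s}+e^{-(2-z-z')\operatorname{Re}\sqrt s}\big)\right).$$

It is $O(|s|^{-1/2})$, and its integral operator has norm $O(|s|^{-1})$ on $L^\infty$. Since $|c-t\alpha|\le2R\bar\alpha$, the Neumann series shows that $\Gamma_t$ exists and differs from it by $O(\bar\alpha|s|^{-3/2})$. The exponent in (4.21) is therefore analytic and equals

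$$\frac{\bar\alpha}{2\sqrt s}\Big(1+O(|s|^{-1/2})+O(\bar\alpha/|s|)\Big)=\sqrt{\nu/s}\,\big(1+O(1/\bar\alpha)\big).$$

Cauchy's estimate on the disc with center $i\nu\omega$ and radius $\nu\omega/2$ controls the derivative. Thus (A2) holds with $O(1/\bar\alpha)$ in place of $1/20$ and $1/9$. The comparison (4.10) then holds with factors $1\pm O(1/\bar\alpha)$. Since $\Theta_\infty'(\tau^*)>0$, this proves (3.4).

*Verification of (A1).* The numbers $k_n^2=\mu_n-c$ depend only on the boundary conditions, and $k_n=n\pi+O(1)$. For $s=-c-k^2$ we have $\varphi''+(k^2+\alpha)\varphi=0$. For $k>0$, introduce the Prüfer variables $k\varphi=\varrho\sin\theta$ and $\varphi'=\varrho\cos\theta$. They satisfy

$$\theta'=k+\frac\alpha k\sin^2\theta,\qquad(\ln\varrho)'=-\frac\alpha{2k}\sin2\theta.\tag{4.22}$$

Moreover,

$$\mathcal B\varphi=\varrho(1)\,|a_1/k+ia_2|\sin(\theta(1)+\theta_1),\qquad\theta_1=\arg(a_1/k+ia_2).$$

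The same formulas with $\alpha=0$ give $\mathcal B\psi$, which vanishes at $k=k_n$. The derivatives of $\theta(0)$ and $\theta_1$ with respect to $k$ are $O(k^{-2})$. By (2.8), $e_n=2k\,\mathcal B\varphi/\partial_k\mathcal B\psi$ at $k=k_n$. Therefore

$$e_n=2k_n\big(1+O(n^{-2})\big)\frac{\varrho(1)}{\varrho(0)}\sin\Omega_n,\qquad\Omega_n=\int_0^1\frac{\alpha}{k_n}\sin^2\theta\,dz\ge0.\tag{4.23}$$

This holds for $n\ge n_0$, where $n_0$ depends only on the boundary conditions and is chosen so that $k_n$ and the factor $1+O(n^{-2})$ are positive.

Fix $\varepsilon\in(0,0.16)$. If $k_n\ge\varepsilon\bar\alpha$, then $\alpha/k_n$ is bounded in $C^1$. Integration by parts using (4.22) gives $\int_0^1(\alpha/k_n)e^{2i\theta}dz=O(1/k_n)$. Hence, uniformly for these $n$,

$$\varrho(1)/\varrho(0)=1+o(1),\qquad\Omega_n=\frac{\bar\alpha}{2k_n}+o(1).\tag{4.24}$$

For the other indices we use $\mathcal E=(\varphi')^2+(k_n^2+\alpha)\varphi^2$. For large $\bar\alpha$, condition (3.3) gives $|\mathcal E'|=|\alpha'|\varphi^2\le2R^2\mathcal E$. If $n\ge n_0$, then

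$$\varrho(1)^2\le\mathcal E(1)\le C(1+\bar\alpha/k_n^2)\varrho(0)^2,$$

and (4.23) gives $|e_n|\le C(k_n+\sqrt{\bar\alpha})$. If $n<n_0$, then $\partial_s\mathcal B\psi$ at $s=-\mu_n$ is a fixed non-zero number, so $|e_n|\le C\sqrt{\mathcal E(1)}\le C\sqrt{\bar\alpha}$. These indices contribute at most $(C\varepsilon^2+o(1))\bar\alpha^2$ to $\sum|e_n|$, with $C$ independent of $\varepsilon$.

Let $N$ be the largest index with $k_N\le0.16\,\bar\alpha$. For $n>N$, (4.24) gives $0\le\Omega_n\le3.125+o(1)<\pi$, so $e_n\ge0$. Also $\mu_N\le0.0256\,\bar\alpha^2+R\bar\alpha<\nu/4$ for large $\bar\alpha$. Finally,

$$\sum_{n\le N}|e_n|\le\Big(\frac{0.0256}\pi+C\varepsilon^2+o(1)\Big)\bar\alpha^2.$$

Since $0.0256/\pi<1/120$, this is less than $\nu/30$ if we first choose $\varepsilon$ small and then $\alpha_0$ large. Lemma 4.4 completes the proof. ◁

## 5. Illustrative Example

Consider the example of [5]:

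$$x_t=px_{zz}+Qx,\qquad x(t,0)=0,\qquad x(t,1)=u(t).\tag{5.1}$$

**Backstepping design.** Let $Q,c\ge0$ with $Q+c>0$. By Theorem 3.1, the exact limit for the Bessel-function controller (5.11) of [5] is given by (2.9) with

$$S(s)=\frac{\Delta((s-Q)/p)}{\Delta((s+c)/p)},\qquad\Delta(s)=\frac{\sinh\sqrt s}{\sqrt s}.$$

The coefficient of $T$ in the sufficient condition (4.47) of [5] contains the $L^2$ norm of the gain, which grows exponentially in $\sqrt{(Q+c)/p}$. By (3.1), the true limit decreases only quadratically in $Q+c$.

For $p=1$, $Q=100$ and $c=0$, the plant has three unstable modes. Formula (4.20) gives $e_2,e_3,e_4<0$, so Corollary 4.3 does not apply. Theorem 3.1 places the exact limit between $2.8\cdot10^{-4}$ and $3.8\cdot10^{-4}$.

**Reduced model design.** Let $p=2/(3\pi^2)$ and $Q=5/3$. After normalization, the first two modes of (5.1) satisfy

$$\dot x_1=x_1+u,\qquad\dot x_2=-x_2+u,$$

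and all other modes are stable. The feedback $u=-3x_1+x_2$ has closed-loop polynomial $s^2+2s+3$, so it is covered by Theorem 3.1 of [5]. Over a gap $h=\ln E$, the two modes are multiplied by

$$F(E)=\begin{bmatrix}3-2E&E-1\\-3(E-1)/E&1\end{bmatrix}.$$

The three quantities

$$1-\det F=\frac{(E-1)(3-E)}E,\qquad1-\operatorname{tr}F+\det F=\frac{3(E-1)^2}E,\qquad1+\operatorname{tr}F+\det F=\frac{(3-E)(1+E)}E$$

are positive for $1<E<3$. The remaining modes are then driven by an exponentially decaying input, so every constant period $h<\ln3$ is stabilizing. However,

$$F(3)^2F(2)=\begin{bmatrix}1&1\\1/2&1\end{bmatrix}$$

has the eigenvalue $1+1/\sqrt2$. By continuity, repeating the gaps $\ln2,h,h$ is destabilizing for $h$ slightly below $\ln3$. Thus, on one and the same plant, periodic sampling determines the limit for backstepping but not for this reduced model controller. ◁

## 6. Concluding Remarks

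For the two classes in Theorems 3.1 and 3.2, robustness with respect to the sampling schedule does not reduce the allowable gap. Every bound on the gaps below the first period-doubling period $T^*$ is admissible, and $T^*$ is asymptotic to $3.26\ldots p/\bar\alpha^2$.

For variable coefficients, Robin conditions, or two Neumann ends, we have proved exactness only under the hypotheses of Theorem 3.2 or Corollary 4.3. Whether some plant outside these cases allows an irregular schedule to destabilize backstepping first remains open.

## References

[1] Bognár, J., *Indefinite Inner Product Spaces*, Springer, 1974.

[2] Briat, C., F. Ferrante and C. Prieur, "Uniform Exponential Stability Analysis of Impulsive Linear Time-Invariant Systems on Banach and Hilbert Spaces: Non-Coercive and Coercive Stability Conditions", arXiv:2607.17260.

[3] Fridman, E. and A. Blighovsky, "Robust Sampled-Data Control of a Class of Semilinear Parabolic Systems", *Automatica*, 48, 2012, 826-836.

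[4] Hetel, L., C. Fiter, H. Omran, A. Seuret, E. Fridman, J.-P. Richard and S. I. Niculescu, "Recent Developments on the Stability of Systems with Aperiodic Sampling: An Overview", *Automatica*, 76, 2017, 309-335.

[5] Karafyllis, I. and M. Krstic, "Sampled-Data Boundary Feedback Control of 1-D Parabolic PDEs", *Automatica*, 87, 2018, 226-237. Numbering refers to arXiv:1701.01955.

[6] Katz, R. and E. Fridman, "Sampled-Data Finite-Dimensional Boundary Control of 1D Parabolic PDEs under Point Measurement via a Novel ISS Halanay's Inequality", *Automatica*, 135, 2022, 109966.

[7] Liu, H., "Boundary Sampled-Data Feedback Stabilization for Parabolic Equations", arXiv:1908.03100.

[8] Logemann, H., R. Rebarber and S. Townley, "Stability of Infinite-Dimensional Sampled-Data Systems", *Transactions of the American Mathematical Society*, 355, 2003, 3301-3328.

[9] Rathnayake, B., M. Diagne and I. Karafyllis, "Sampled-Data and Event-Triggered Boundary Control of a Class of Reaction-Diffusion PDEs with Collocated Sensing and Actuation", arXiv:2108.03461.

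[10] Smyshlyaev, A. and M. Krstic, "Closed-Form Boundary State Feedbacks for a Class of 1-D Partial Integro-Differential Equations", *IEEE Transactions on Automatic Control*, 49, 2004, 2185-2202.

[11] Tsypkin, Ya. Z., *Relay Control Systems*, Cambridge University Press, 1984.

[12] Willems, J. C., "Realization of Systems with Internal Passivity and Symmetry Constraints", *Journal of the Franklin Institute*, 301, 1976, 605-621.

## Appendix

**Proof of Proposition 2.2:** Extend the square wave $u$ periodically to the real line. Its Fourier series is $\frac4\pi\sum_{k\text{ odd}}k^{-1}\operatorname{Im}e^{ik\pi t/h}$. Define

$$v(t)=u(t)+\frac4\pi\sum_{k\text{ odd}}\frac1k\operatorname{Im}\left[\Big(\frac1{S(ik\pi/h)}-1\Big)e^{ik\pi t/h}\right],\qquad\zeta_n(t)=\int_{-\infty}^te^{-\mu_n(t-s)}v(s)ds.$$

The terms of the series are $O(k^{-3/2})$, so $v-u$ is continuous. Since $|\zeta_n|\le\mu_n^{-1}\sup|v|$, the sequence $\zeta(t)$ represents a continuous function with values in $H$. Clearly $\zeta(t+h)=-\zeta(t)$, and termwise integration gives $\zeta(0)=-\vartheta(h)$.

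By (2.8), the continuous functions $f(\zeta)$ and $v-u$ have the same Fourier coefficients. Hence (2.7) holds, and evaluation at $t=0$ gives $f(\vartheta(h))=\Theta(h)$.

For given $u$ and $\zeta(0)$, system (2.7) reduces to a Volterra equation for $v$ with an integrable kernel. Its solution is unique, so $\zeta$ corresponds to the solution of (2.1), (2.2) with the same data. If $\Theta(h)=1$, then $-f(\zeta(jh))=(-1)^j$, which is (2.5). This solution does not decay. ◁

**Proof of Lemma 4.1:** Split $\xi^{\omega_k}$ into the two terms in (4.1). For the first term we use

$$\frac2h\sum_{k\in\mathbb Z}\frac{\mu^2}{\mu^2+\omega_k^2}=\mu\coth\frac{\mu h}2\in\Big[\mu,\ \mu+\frac2h\Big].\tag{A.1}$$

Formula (A.1) also gives $\sum_{k\ne0}(\mu^2+\omega_k^2)^{-1}\le h/(2\mu)$. Since $|S(i\omega)|$ is bounded below for $|\omega|\ge2\pi/T$, it follows that $\sum_{k\ne0}\beta(\omega_k)\le Ch$. By (4.2) and the triangle inequality,

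$$\|\xi\|_1-C\|\xi\|_*\le\sqrt{\Psi_h(\xi)}\le\big(\|\xi\|_1^2+2h^{-1}\|\xi\|_0^2\big)^{1/2}+C\|\xi\|_*.$$

Splitting the sum $\|\xi\|_*$ at a large index shows that $\|\xi\|_*\le\varepsilon\|\xi\|_1+C_\varepsilon\|\xi\|_0$ for every $\varepsilon>0$. The term $k=0$ gives $\Psi_h(\xi)\ge2h^{-1}\|\xi\|_0^2$. The asserted equivalence follows.

To prove (4.4), define $(R_\omega\xi)_n=(\xi_n+\eta_\omega(\xi))/(\mu_n+i\omega)$ for $\omega\ne0$. By (2.8), $\xi'=R_\omega\xi$ is the unique solution, in the complexification of $X$, of

$$(\mu_n+i\omega)\xi_n'-f(\xi')=\xi_n.\tag{A.2}$$

We have $\xi^\omega=\xi-i\omega R_\omega\xi$. Moreover,

$$[R_\omega\xi,\chi]=\sum_n\frac{e_n\xi_n\chi_n}{\mu_n+i\omega}+S(i\omega)\eta_\omega(\xi)\eta_\omega(\chi)$$

is symmetric in $\xi,\chi$. With $\chi'=R_{-\omega}\chi$, equation (A.2) gives $[\xi,\chi']-[\xi',\chi]=2i\omega[\xi',\chi']$. Expanding $[\xi-i\omega\xi',\chi+i\omega\chi']$ and using these two facts, we obtain

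$$[\xi^\omega,\chi^{-\omega}]=\tfrac12\big([\xi^\omega,\chi]+[\xi^{-\omega},\chi]\big).\tag{A.3}$$

Let $k\ne0$ and $\hat\zeta=\int_0^h\zeta(t)e^{-i\omega_kt}dt$. Since $u$ is constant, (2.7) gives $(\mu_n+i\omega_k)\hat\zeta_n-f(\hat\zeta)=-\delta_n$. Hence $\hat\zeta=-R_{\omega_k}\delta$, and

$$\int_0^h\dot\zeta_n(t)e^{-i\omega_kt}dt=\delta_n+i\omega_k\hat\zeta_n=\delta_n^{\omega_k}.$$

The integral equals $\delta_n^{\omega_k}$ for $k=0$ as well. The function $\dot\zeta_n$ extends continuously to $[0,h]$. By Fejér's theorem at the endpoint, we have in the Cesàro sense

$$\frac2h\sum_{k\in\mathbb Z}\delta_n^{\omega_k}=\dot\zeta_n(0^+)+\dot\zeta_n(h^-)=-\mu_n\Xi_n+2u+f(\Xi).$$

Multiply by $e_n\chi_n$, where $\chi$ has finite support, and sum over $n$. By (A.3), the left side becomes the absolutely convergent series $\Phi_h(\delta,\chi)$. This proves (4.4) for such $\chi$, and by density for every $\chi\in X$. ◁
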